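\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\ii}{\mathbf i}
\newcommand{\rr}{\mathbf r}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Moments of the $\beta$-Jacobi ensemble\\ by integration by parts and residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fyodorov and Le Doussal expressed the positive and negative integer moments of the eigenvalue density of the $\beta$-Jacobi ensemble as sums over partitions. Borodin and Gorin expressed them as nested contour integrals. We give a short, self-contained proof of both formulas, for every $\beta>0$, every number of eigenvalues, and all exponents of the Jacobi weight for which the moment is finite. Integration by parts gives a linear system that determines the moments, the contour integrals solve this system, and their residues give the sum over partitions. Positive and negative moments come from the same calculation. No Jack or Macdonald polynomials are used, and no Selberg-type integral is evaluated. The duality of the moments follows by rescaling the integration variables.
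\end{abstract}

\section{Introduction}

The extreme values of a logarithmically correlated Gaussian process on an interval are closely tied to the $\beta$-Jacobi ensemble of random matrices. In the replica method, $n$ copies of a particle in such a random potential interact like $n$ Jacobi eigenvalues with a negative Dyson index. Fyodorov and Le Doussal \cite{FLD} used this to predict the moments of the position of the extremum for three processes, among them the logarithm of the modulus of the GUE characteristic polynomial.

Those predictions depend on the replica limit and on a freezing conjecture, and we do not address them. The theorem on which they are built is an explicit formula for the integer moments of the Jacobi eigenvalue density, as a sum over partitions. It is also useful in its own right, for instance in the recent study of the hard edge by Maltsev and Simm \cite{MS}.

Our purpose is to prove this formula by elementary means. The proof passes through the contour integral representation of Borodin and Gorin \cite[Appendix A]{FLD}, which we establish on the way. Section \ref{sec:results} states the results and describes the method, and Section \ref{sec:calc} contains the proofs. The references are given for credit and comparison only: no result from them is used.

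\section{Model, method and main results}\label{sec:results}

\subsection{Jacobi moments as sums over partitions}

Let $n\ge1$ be an integer, $\kappa>0$ and $a,b>-1$. The Jacobi ensemble with Dyson index $2\kappa$ is the probability measure on $(0,1)^n$ with density proportional to
\[
\prod_{i=1}^n y_i^a(1-y_i)^b\prod_{i<j}|y_i-y_j|^{2\kappa}.
\]
We denote its averages by $\langle\,\cdot\,\rangle_J$.

For general $\kappa$, the moments were computed in \cite{FLD}, and the positive ones independently by Mezzadri and Reynolds \cite{MR}. Both derivations expand a power sum in Jack polynomials, which needs their norm and specialization formulas \cite{Mac,Sta}. They then average each term with Kadell's extension of the Selberg integral \cite{Kad}. Negative moments need a further inversion formula for Jack polynomials and a second calculation. Ruzza's treatment of joint moments \cite{Ruz} also rests on Kadell's integral. Warnaar \cite{War} found a short proof of that integral, starting from the Okounkov--Olshanski integral formula for Jack polynomials.

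Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a partition of $k=|\lambda|$ with $\ell=\ell(\lambda)$ nonzero parts, and write $(x)_j=\Gamma(x+j)/\Gamma(x)$. For $m\ge\ell$ put
\begin{multline}\label{W}
W^{(m)}_\lambda=\prod_{i=1}^m\frac1{(\kappa(m-i)+1)_{\lambda_i}\,(\kappa(m-i+1))_{\lambda_i}}\\
\times\prod_{1\le i<j\le m}\frac{\kappa(j-i)+\lambda_i-\lambda_j}{\kappa(j-i)}\,
\frac{(\kappa(j-i+1))_{\lambda_i-\lambda_j}}{(\kappa(j-i-1)+1)_{\lambda_i-\lambda_j}} .
\end{multline}
The coefficients of \cite{FLD} are
\begin{gather}
A_\lambda=\frac kn\,(\lambda_1-1)!\,\prod_{i=2}^{\ell}(\kappa(1-i))_{\lambda_i}\,
\prod_{i=1}^{\ell}(\kappa(n-i+1))_{\lambda_i}\;W^{(\ell)}_\lambda,\label{A}\\
a^+_\lambda=\prod_{i=1}^{\ell}\frac{(a+1+\kappa(n-i))_{\lambda_i}}{(a+b+2+\kappa(2n-i-1))_{\lambda_i}},\qquad
a^-_\lambda=\prod_{i=1}^{\ell}\frac{(a+1+\kappa(i-1))_{-\lambda_i}}{(a+b+2+\kappa(n+i-2))_{-\lambda_i}}.\notag
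\end{gather}
Note that $A_\lambda=0$ when $\ell>n$.

\begin{theorem}[Fyodorov--Le Doussal]\label{thm:part}
Let $n,k\ge1$ be integers, $\kappa>0$ and $a,b>-1$. For the lower sign assume also $a>k-1$, which is the condition for the moment to be finite. Then
\begin{equation}\label{main}
\Big\langle\frac1n\sum_{j=1}^n y_j^{\pm k}\Big\rangle_J=\sum_{|\lambda|=k,\ \ell(\lambda)\le n}A_\lambda\,a^\pm_\lambda .
\end{equation}
\end{theorem}

To treat the two signs together, set
\begin{equation}\label{BC}
(B,C)=\begin{cases}
\big(a+1+\kappa(n-1),\ \ a+b+2+2\kappa(n-1)\big)&\text{for the upper sign,}\\[2pt]
\big(-a-b-1-\kappa(n-1),\ \ -a\big)&\text{for the lower sign.}
\end{cases}
\end{equation}
The box $s=(i,j)$, $1\le j\le\lambda_i$, of the Young diagram of $\lambda$ has \emph{content} $c(s)=j-1-\kappa(i-1)$. Writing out the Pochhammer symbols gives, for either sign,
\begin{equation}\label{abox}
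a^\pm_\lambda=\prod_{s\in\lambda}\frac{c(s)+B}{c(s)+C}.
\end{equation}

\subsection{Jacobi moments as contour integrals}

Put $h=1-\kappa$ and
\begin{equation}\label{zeta}
\zeta(x)=\frac{x(x-h)}{(x-1)(x+\kappa)},\qquad\text{so that}\qquad \frac1{\zeta(x)}=1-\frac{\kappa}{x(x-h)} .
\end{equation}
Call a rational function $R(u_1,\dots,u_d)$ \emph{admissible} if $R\prod_{i<j}(u_j-u_i-h)$ is a polynomial. Fix $k$ and $\rho>\max(1,\kappa)$. For $d\le k$, arbitrary $B$ and $|C|>k\rho$, define
\begin{equation}\label{I}
I[R]=\oint\!\cdots\!\oint R(u_1,\dots,u_d)\prod_{i<j}\zeta(u_j-u_i)\,
\prod_{j=1}^d\frac{(u_j+\kappa n)(u_j+B)}{u_j\,(u_j+C)}\,\frac{du_j}{2\pi\ii},
\end{equation}
where $u_j$ runs counterclockwise over the circle $|u_j|=j\rho$. The poles of an admissible $R$ are cancelled by the numerators of the factors $\zeta$. So the only possible poles in $u_j$ are
\begin{equation}\label{poles}
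\begin{aligned}
&0,\quad u_i+1,\quad u_i-\kappa\quad(i<j)&&\text{inside its circle,}\\
&{-C},\quad u_i-1,\quad u_i+\kappa\quad(i>j)&&\text{outside it.}
\end{aligned}
\end{equation}
Integrating over $u_1,u_2,\dots$ in turn expresses $I[R]$ as a finite sum of residues at points independent of $n,B,C$. Hence $I[R]$ is polynomial in $n$ and $B$ and rational in $C$. For $|C|\le k\rho$ we let $I[R]$ denote the same rational function. This is the rule by which \cite{FLD} evaluates integrals over nested contours that enclose $0$ but not $-C$.

For $R$ in $d$ variables and $S$ in $d'$ variables, let
\[
R*S=R(u_1,\dots,u_d)\,S(u_{d+1},\dots,u_{d+d'}).
\]
This product is associative and preserves admissibility. We need two admissible functions of $m$ variables,
\[
P_m=\prod_{j=1}^{m-1}\frac1{u_{j+1}-u_j-h},\qquad Q_m=u_1P_m .
\]
In particular $P_1=1$ and $Q_1=u_1$ are functions of one variable. For a sequence $\rr=(r_1,\dots,r_p)$ of positive integers, write $|\rr|=\sum r_i$ and $P_\rr=P_{r_1}*\dots*P_{r_p}$, with $I[P_\emptyset]=1$.

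\begin{theorem}[Borodin--Gorin for $p=1$]\label{thm:cont}
Under the assumptions of Theorem \ref{thm:part}, with $B,C$ as in \eqref{BC} and $|\rr|=k$,
\begin{equation}\label{cont}
\Big\langle\prod_{i=1}^p\Big(\kappa\sum_{j=1}^n y_j^{\pm r_i}\Big)\Big\rangle_J=I[P_\rr].
\end{equation}
\end{theorem}

The case $p=1$ gives the two theorems of \cite[Appendix A]{FLD}; our Appendix matches the notation. The proof there applies Negu\c t's operators on Macdonald polynomials to the Cauchy identity, and then takes the Heckman--Opdam limit of \cite{BG}. Joint moments can be reached by that route too, as remarked there; see also \cite{GZ}. We include them because the equations for the moments close only on joint moments.

\subsection{The method and its sources}

The proof has three steps.
\begin{enumerate}
\item Integration by parts gives linear equations, the loop equations, which determine the joint moments when $|C|$ is large.
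\item The integrals $I[P_\rr]$ solve these equations. The left side of each equation amounts to inserting the factor $u+C$ in the outermost variable $u$. This removes the only pole outside its circle, and the residue at infinity gives the right side.
\item When $I[P_k]$ is evaluated from the inside out, each residue adds a box to a Young diagram. This gives \eqref{main}.
\end{enumerate}

The tools are not new. Integration by parts in the Selberg integral goes back to Aomoto \cite{Aom}, and the loop equations are well known \cite{MMS,FRW}. Identifying moments with nested contour integrals by checking a closed system, with an antisymmetry argument for adjacent contours, is the approach of Borodin, Corwin and Sasamoto to $q$-TASEP \cite{BCS}. Lemma \ref{lem:comm} is an additive version of commutation relations of Negu\c t \cite{NegExt,NegHecke}, and the idea of moving one variable through the others, one place at a time, is from \cite{NegHecke}. The summation over diagrams in step 3 adapts Kerov's partial fraction proof of the hook formula \cite{Ker}. Our contribution is step 2, which connects the loop equations directly to the contour integrals and so removes the need for Jack and Macdonald polynomials.

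\section{Calculation of the moments}\label{sec:calc}

\subsection{Loop equations}

Put $z_i=y_i^{\pm1}$. These variables lie in $(0,1)$ for the upper sign and in $(1,\infty)$ for the lower sign. Their density is proportional to
\[
w=\prod_{i=1}^n z_i^{a'}|1-z_i|^b\prod_{i<j}|z_i-z_j|^{2\kappa},
\]
with $a'=a$ and $a'=-a-b-2-2\kappa(n-1)$ respectively. In both cases \eqref{BC} reads
\begin{equation}\label{BC2}
B=a'+h+\kappa n,\qquad C=a'+b+2h+2\kappa n .
\end{equation}
Let $q_r=\kappa\sum_i z_i^r$, so that $q_0=\kappa n$. For a function $X$ on finite sequences of positive integers, define
\[
(LX)(\rr,m)=h(m-1)X(\rr,m)+\sum_{j=1}^{m-1}X(\rr,j,m-j)+\kappa\sum_{i=1}^p r_i\,X(\rr+m e_i).
\]
Here $\rr=(r_1,\dots,r_p)$ may be empty, and $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem:loop}
For $a$ and $b$ large enough, $X(\rr)=\langle q_{r_1}\cdots q_{r_p}\rangle_J$ is the only function on sequences of sum at most $k$ that satisfies $X(\emptyset)=1$ and, for $|\rr|+m\le k$,
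\begin{equation}\label{loop}
\big((L+C)X\big)(\rr,m)=\begin{cases}
\big((L+B+\kappa n+h)X\big)(\rr,m-1),&m\ge2,\\[2pt]
\kappa\,(nB+|\rr|)\,X(\rr),&m=1 .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $g=q_{r_1}\cdots q_{r_p}$ and $\partial_i=\partial/\partial z_i$. Using
\[
2\kappa^2\sum_{i\ne j}\frac{z_i^{m+1}}{z_i-z_j}=\kappa^2\sum_{i\ne j}\frac{z_i^{m+1}-z_j^{m+1}}{z_i-z_j}
=\sum_{j=0}^m q_jq_{m-j}-\kappa(m+1)q_m,
\]
we find
\begin{equation}\label{div}
\frac\kappa w\sum_{i=1}^n\partial_i\big(z_i^m(1-z_i)\,g\,w\big)=D_{m-1}-D_m-b\,q_m\,g,
\end{equation}
where
\[
D_m=\kappa\sum_{i=1}^n z_i^{m+1}\partial_i g+\Big(\big(a'+h(m+1)\big)q_m+\sum_{j=0}^m q_jq_{m-j}\Big)g .
\]
For large $a,b$ the average of \eqref{div} is zero. Indeed, $z_i^m(1-z_i)gw$ is absolutely continuous in $z_i$ and vanishes at both ends of the interval. Its derivative is integrable: the only singularities are of the form $|z_i-z_j|^{2\kappa-1}$, and for the lower sign $w\le\prod_j z_j^{-a-2}$.

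Since $\sum_i z_i^{m+1}\partial_iq_r=r\,q_{r+m}$, we have
\[
\langle D_m\rangle_J=\big((L+a'+2h+2\kappa n)X\big)(\rr,m)\quad(m\ge1),\qquad D_0=\kappa(|\rr|+nB)\,g .
\]
Together with \eqref{BC2} this gives \eqref{loop}.

For uniqueness, the equations with $|\rr|+m=d$ form a square linear system for the values of $X$ on sequences of sum $d$. Its right side involves only sequences of sum $d-1$. Its matrix is $L+C$, where $L$ does not depend on $a,b$, so it is invertible for large $|C|$. By \eqref{BC}, $|C|$ is large for either sign when $a$ and $b$ are large.
\end{proof}

\subsection{Exchanging the integration variables}

Here $B$ is arbitrary and $|C|>k\rho$. By \eqref{poles}, the only pole of $u_1$ inside its circle is the simple pole at $0$. Therefore
\begin{equation}\label{vac}
I[Q_m*S]=0\qquad\text{for every admissible }S .
\end{equation}
We will use this after moving a factor $Q_m$ to the left of a product. Write $R\equiv R'$ if $I[S*R*T]=I[S*R'*T]$ for all admissible $S,T$, with at most $k$ variables in total. Such relations may be added, and multiplied on either side by $*$.

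\begin{lemma}\label{lem:swap}
Let $x=u_{i+1}-u_i$. If $H$ is antisymmetric in $u_i,u_{i+1}$ and $H/(x-h)$ is admissible, then $H/(x(x-h))$ is admissible and
\[
H\equiv\frac{\kappa H}{x(x-h)} .
\]
\end{lemma}

\begin{proof}
Multiply $H$ by all the factors $u_l-u_j-h$, $j<l$, other than $x-h$. The result is a polynomial antisymmetric in $u_i,u_{i+1}$, hence divisible by $x$. This proves admissibility.

By \eqref{zeta} the two sides differ by $H/\zeta(x)$. Consider $I[S*(H/\zeta(x))*T]$, and renumber so that the two variables are again $u_i,u_{i+1}$. The factor $\zeta(x)$ in \eqref{I} cancels. The remaining integrand is antisymmetric in $u_i,u_{i+1}$ and has no pole at $x=1$ or $x=-\kappa$. By \eqref{poles} we can shrink the circle of $u_{i+1}$ onto that of $u_i$ without meeting a pole. The integral then vanishes by antisymmetry.
\end{proof}

\begin{lemma}\label{lem:comm}
With $[R,S]=R*S-S*R$, we have $[P_r,Q_m]\equiv\kappa r\,P_{r+m}$ for all $r,m\ge1$.
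\end{lemma}

\begin{proof}
Let $\phi,\psi$ be polynomials in one variable. We move $\phi$ through $\psi(u_1)P_m$ one place at a time. For $1\le j\le m+1$ put
\[
R_j=f_j\,P_m(u_1,\dots,\widehat{u_j},\dots,u_{m+1}),\qquad f_1=\phi(u_1)\psi(u_2),\qquad f_j=\psi(u_1)\phi(u_j)\quad(j\ge2),
\]
where the hat marks an omitted variable. Then $[\psi(u_1)P_m,\phi]=R_{m+1}-R_1$, and exchanging $u_i$ with $u_{i+1}$ exchanges $R_i$ with $R_{i+1}$.

Let $\tau_j=1/(u_{j+1}-u_{j-1}-h)$ for $2\le j\le m$, and $\tau_1=\tau_{m+1}=0$. With $x=u_{i+1}-u_i$, comparing the factors of $R_j$ with those of $P_{m+1}$ gives
\[
\frac{R_j}{x-h}=f_j\,(1-x\tau_j)\,P_{m+1}\qquad\text{for }j=i\text{ and }j=i+1 .
\]
These functions are admissible, so Lemma \ref{lem:swap} applies to $H=R_{i+1}-R_i$:
\[
R_{i+1}-R_i\equiv\kappa P_{m+1}\Big(\frac{f_{i+1}-f_i}{u_{i+1}-u_i}+f_i\tau_i-f_{i+1}\tau_{i+1}\Big).
\]
In the sum over $i$ the terms with $\tau$ cancel, leaving
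\[
[\psi(u_1)P_m,\phi]\equiv\kappa P_{m+1}\sum_{i=1}^m\frac{f_{i+1}-f_i}{u_{i+1}-u_i}.
\]
The choices $(\psi,\phi)=(1,u)$, $(u,u)$ and $(u,1)$ give
\[
[P_m,Q_1]\equiv\kappa mP_{m+1},\qquad [Q_m,Q_1]\equiv\kappa(m-1)Q_{m+1},\qquad [P_1,Q_m]\equiv\kappa P_{m+1}.
\]
The last relation is the case $r=1$ of the lemma. If the lemma holds for some $r$ and all $m$, the Jacobi identity gives
\begin{align*}
\kappa r\,[P_{r+1},Q_m]&\equiv[[P_r,Q_1],Q_m]=[[P_r,Q_m],Q_1]-[P_r,[Q_m,Q_1]]\\
&\equiv\kappa^2r\big((r+m)-(m-1)\big)P_{r+m+1},
\end{align*}
which is the lemma for $r+1$.
\end{proof}

\subsection{Derivation of the contour integral formula}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
First take $a,b$ so large that Lemma \ref{lem:loop} applies and $|C|>k\rho$. We check that $X(\rr)=I[P_\rr]$ satisfies \eqref{loop}. Let $d=|\rr|+m\le k$.

Since $u_m=h(m-1)+\sum_{j<m}(u_{j+1}-u_j-h)+u_1$, we have
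\[
u_mP_m=h(m-1)P_m+\sum_{j=1}^{m-1}P_j*P_{m-j}+Q_m .
\]
Moving $Q_m$ to the left with Lemma \ref{lem:comm} and then using \eqref{vac} gives
\[
I[P_\rr*Q_m]=\kappa\sum_i r_i\,I[P_{\rr+me_i}].
\]
These are the three terms in the definition of $L$, so $L$ acts as multiplication by the outermost variable:
\begin{equation}\label{key}
(LX)(\rr,m)=I\big[u_d\,(P_\rr*P_m)\big].
\end{equation}

The left side of \eqref{loop} is thus $I[(u_d+C)(P_\rr*P_m)]$. In this integral $u=u_d$ has no finite pole outside its circle. Integrating over $u$ therefore extracts the coefficient of $u^{-1}$ in the expansion at infinity. By \eqref{zeta}, $\zeta(u-u_i)=1+\kappa u^{-2}+O(u^{-3})$, and so
\begin{equation}\label{infty}
\frac{(u+\kappa n)(u+B)}u\prod_{i<d}\zeta(u-u_i)=u+(B+\kappa n)+\frac{\kappa(nB+d-1)}u+O(u^{-2}).
\end{equation}
If $m=1$, no other factor depends on $u$. The coefficient is $\kappa(nB+|\rr|)$, which gives the second case of \eqref{loop}. If $m\ge2$, then \eqref{infty} is multiplied by the last factor $1/(u-u_{d-1}-h)$ of $P_m$. The coefficient is now $u_{d-1}+h+B+\kappa n$, and the remaining factors form $P_\rr*P_{m-1}$. By \eqref{key} for $(\rr,m-1)$, this gives the first case of \eqref{loop}.

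By uniqueness, \eqref{cont} holds for large $a,b$. Its left side is real analytic in $(a,b)$ on the connected open range allowed in the theorem, and its right side is rational. So the rational function is regular on that range, and \eqref{cont} holds throughout.
\end{proof}

\subsection{Derivation of the sum over partitions}

We now evaluate $I[P_k]$, again for arbitrary $B$ and $|C|>k\rho$. Lemma \ref{lem:comm} and \eqref{vac} give $\kappa r\,I[P_{r+1}*S]=I[P_r*Q_1*S]$. Applying this for $r=k-1,\dots,1$, we obtain
\begin{equation}\label{poly}
I[P_k]=\frac{I[P_1*Q_1*\dots*Q_1]}{\kappa^{k-1}(k-1)!}=\frac{I[u_2u_3\cdots u_k]}{\kappa^{k-1}(k-1)!}.
\end{equation}

For a partition $\lambda$ with at most $n$ parts, let $x_i=\lambda_i-\kappa(i-1)$, $1\le i\le n$. These numbers are distinct, and $x_i$ is the content of the box $(i,\lambda_i+1)$. We have
\begin{equation}\label{tele}
\frac{u+\kappa n}u\prod_{s\in\lambda}\zeta(u-c(s))=\prod_{i=1}^n\frac{u-x_i+\kappa}{u-x_i}.
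\end{equation}
Indeed, the right side telescopes when $\lambda$ is empty, and raising $x_i$ by one multiplies it by $\zeta(u-x_i)$. The poles of \eqref{tele} are simple, and the residue at $x_i$ is $\kappa U_i(\lambda)$, where
\[
U_i(\lambda)=\prod_{j\ne i}\frac{x_i-x_j+\kappa}{x_i-x_j}.
\]
This vanishes if $\lambda_{i-1}=\lambda_i$. So poles occur only at the contents of boxes that can be added to $\lambda$, and these have modulus at most $|\lambda|\rho$.

Now integrate over $u_1,u_2,\dots$ in turn in the last integral of \eqref{poly}. Suppose $u_1,\dots,u_d$ have been set equal to the contents of the boxes of $\lambda$. The poles of $u_{d+1}$ inside its circle then come from \eqref{tele}, so the next residue adds one box. After $k$ steps,
\begin{equation}\label{paths}
I[u_2\cdots u_k]=\kappa^k\sum_{|\lambda|=k,\ \ell(\lambda)\le n}N_\lambda\prod_{s\in\lambda\setminus\{(1,1)\}}c(s)\ \prod_{s\in\lambda}\frac{c(s)+B}{c(s)+C}.
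\end{equation}
Here $N_\emptyset=1$ and $N_\lambda=\sum_iU_i(\lambda-e_i)\,N_{\lambda-e_i}$, the sum being over those $i$ for which $\lambda-e_i$ is a partition.

\begin{lemma}\label{lem:hook}
For $\ell(\lambda)\le n$ we have $N_\lambda=|\lambda|!\;\omega_\lambda$, where $\omega_\lambda=W^{(n)}_\lambda\prod_{i=1}^n(\kappa(n-i+1))_{\lambda_i}$.
\end{lemma}

\begin{proof}
Put $t_i=\lambda_i+\kappa(n-i)$ and $t_{ij}=t_i-t_j=x_i-x_j$. By \eqref{W}, $\omega_\lambda$ is a constant independent of $\lambda$ times
\[
\prod_{i=1}^n\frac1{\Gamma(t_i+1)}\ \prod_{i<j}\frac{t_{ij}\,\Gamma(t_{ij}+\kappa)}{\Gamma(t_{ij}+1-\kappa)} .
\]
Hence, when $\lambda-e_i$ is a partition,
\[
U_i(\lambda-e_i)\,\frac{\omega_{\lambda-e_i}}{\omega_\lambda}
=\prod_{j\ne i}\frac{t_{ij}-1+\kappa}{t_{ij}-1}\cdot t_i\prod_{j\ne i}\frac{(t_{ij}-1)(t_{ij}-\kappa)}{t_{ij}\,(t_{ij}-1+\kappa)}
=t_iv_i,
\]
where $v_i=\prod_{j\ne i}(1-\kappa/t_{ij})$. When $\lambda-e_i$ is not a partition, $t_iv_i=0$, because either $t_{i,i+1}=\kappa$, or $i=n$ and $t_n=0$. Comparing the coefficients of $u^{-2}$ at infinity in
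\[
\prod_{i=1}^n\Big(1-\frac\kappa{u-t_i}\Big)=1-\kappa\sum_{i=1}^n\frac{v_i}{u-t_i}
\]
gives $\sum_it_iv_i=\sum_it_i-\kappa\binom n2=|\lambda|$. So $|\lambda|!\,\omega_\lambda$ satisfies the recursion defining $N_\lambda$, and $\omega_\emptyset=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:part}]
The number $W^{(m)}_\lambda$ does not depend on $m\ge\ell(\lambda)$. Indeed, on passing from $m$ to $m+1$ in \eqref{W}, the new pair $(i,m+1)$ contributes
\[
\frac{(\kappa(m-i+1)+1)_{\lambda_i}}{(\kappa(m-i+1))_{\lambda_i}}\cdot\frac{(\kappa(m-i+2))_{\lambda_i}}{(\kappa(m-i)+1)_{\lambda_i}},
\]
which cancels the change in the $i$th factor of the first product. Also
\[
\prod_{s\in\lambda\setminus\{(1,1)\}}c(s)=(\lambda_1-1)!\prod_{i=2}^{\ell}(\kappa(1-i))_{\lambda_i}.
\]
Thus \eqref{A} reads $nA_\lambda=k\,\omega_\lambda\prod_{s\ne(1,1)}c(s)$ for $\ell(\lambda)\le n$, while $A_\lambda=0$ otherwise. Now \eqref{poly}, \eqref{paths} and Lemma \ref{lem:hook} give
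\begin{equation}\label{eval}
I[P_k]=\kappa n\sum_{|\lambda|=k}A_\lambda\prod_{s\in\lambda}\frac{c(s)+B}{c(s)+C}.
\end{equation}
This is an identity of rational functions of $B$ and $C$. In the range of the theorem, no denominator vanishes in the terms with $\ell(\lambda)\le n$: for the upper sign $c(s)+C\ge a+b+2+\kappa(n-1)>0$, and for the lower sign $c(s)+C\le k-1-a<0$. So \eqref{main} follows from \eqref{abox}, \eqref{eval} and Theorem \ref{thm:cont} with $p=1$.
\end{proof}

\subsection{Duality and continuation to $n=0$}

For fixed $B$ and $C$, both sides of \eqref{eval} are polynomials in $n$. Hence \eqref{eval} holds for all complex $n$, and the duality of \cite{FLD} follows.

\begin{corollary}
As a rational function of $(\kappa,a,b,n)$, the sum $\sum_{|\lambda|=k}A_\lambda a_\lambda^\pm$ is invariant under
$(\kappa,a,b,n)\mapsto(1/\kappa,\,-a/\kappa,\,-b/\kappa,\,-\kappa n)$.
\end{corollary}

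\begin{proof}
For either sign, the map divides $h$, $\kappa n$, $B$ and $C$ by $-\kappa$. It also divides the unordered pair $\{1,-\kappa\}$ of poles of $\zeta$ by $-\kappa$. The substitution $u_j=-\kappa u_j'$ in \eqref{I} then shows that it divides $I[P_k]$ by $-\kappa$. So $I[P_k]/(\kappa n)$ is invariant.
\end{proof}

The left side of \eqref{eval} is holomorphic in $\kappa$ for $|\kappa|<\rho$ when $|C|>k\rho$. So the poles of the individual terms at $\kappa=-1$ cancel in the sum, as observed in \cite{FLD}. For example, with $F(u)=(u+\kappa n)(u+B)/(u+C)$,
\[
\frac{I[P_2]}{\kappa n}=\frac BC\cdot\frac{F(1)-F(-\kappa)}{1+\kappa}.
\]
At $n=0$ and $\kappa\to-1$ this becomes $(B/C)F'(1)$. For the upper sign it equals $17/50$ when $a=b=0$ and $31/98$ when $a=b=1$. These are the second moments on $[0,1]$ predicted in \cite{FLD} for fractional Brownian motion with zero Hurst index and for the GUE characteristic polynomial.

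\section{Discussion and conclusions}

We have proved the partition formula and the contour integral formula for all finite integer moments of the $\beta$-Jacobi ensemble, using integration by parts and the residue theorem. The central identity is \eqref{key}: the operator in the loop equations becomes multiplication by one integration variable. It explains the denominators $c(s)+C$ in the answer, which come from inverting $L+C$. It also shows why positive and negative moments have the same coefficients $A_\lambda$, since their equations differ only in the constants $B$ and $C$.

The continuation to $n=0$ and $\kappa=-1$ is a statement about rational functions. Identifying the resulting numbers with moments of the position of an extremum is the conjectural part of \cite{FLD}, and it is not proved here.

\section*{Appendix: the notation of Borodin and Gorin}

The parameters of \cite[Appendix A]{FLD} are
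\[
\theta=\kappa,\qquad N=n,\qquad \theta\alpha=a+1,\qquad \theta M=b+1+\kappa(n-1).
\]
There $M$ is an integer, which our proof does not need.

For the lower sign, $B=1-\theta\alpha-\theta M$ and $C=1-\theta\alpha$. Their integral for negative moments is then $\kappa^{-1}I[P_k]$ factor by factor, and their condition $k<\theta\alpha$ is $a>k-1$.

For the upper sign, replace each of their variables $u_j$ by $-u_j-\kappa(n-1)$. Their product over pairs and their one-variable factors become those of \eqref{I}. Their product over consecutive variables becomes $(-1)^{k-1}P_k$, and the differentials contribute $(-1)^k$. With their prefactor $-1/\theta$, the result is again $\kappa^{-1}I[P_k]$.

\end{document}
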